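# Finite Batteries Can Enlarge the Stable Throughput Region of an Energy Harvesting Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source and a relay harvest energy and reach a destination by slotted random access over a collision channel with erasures. The stable throughput region of this network is known for unlimited batteries, and we ask whether they are the best case. We assume Bernoulli traffic and harvesting, a source harvesting rate below one, and batteries that discard their overflow at the end of each slot. With optimized transmission probabilities, unlimited batteries turn out to be the worst case: any finite capacities support the whole unlimited-battery region, up to its boundary. When that boundary has a curved part, they also support rates strictly beyond it, which the same protocol cannot support even on mains power. The gain in normalized load is at most $K^{-2}$, where $K$ is the smallest capacity of an energy-limited node, and this order is sharp. For a two-hop line with perfect links and a mains-powered relay that only forwards, we find the maximum stable throughput exactly. It decreases strictly with the capacity of the source's battery.

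## I. Introduction

An energy harvesting node keeps unused energy in a battery and loses whatever does not fit. Models with unlimited batteries are therefore usually read as an upper limit on what real devices can do. For a single link this is natural. On a shared channel, however, the battery also affects the timing of transmissions, and hence the number of collisions.

Pappas, Kountouris, Jeon, Ephremides and Traganitis [1] determined the stable throughput region of a random access source–relay pair with unlimited batteries. When the harvesting rates sum to more than one, the boundary can have a curved part, on which the network performs exactly as it would without energy constraints. They describe the energy limitations as transparent there.

Finite batteries have been treated as a source of loss. For two nodes without relaying, Jeon and Ephremides [2, Corollary 5.1] state that the finite-battery region is contained in the unlimited-battery region. Losses are also reported for cognitive access [3] and for radio-frequency harvesting [4].

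We ask whether limiting the batteries in the network of [1] can increase its stable throughput. We keep the protocol unchanged and truncate the battery recursion at a finite capacity, as in (1) below. Under this recursion the optimized region loses nothing, up to its boundary. If the source harvests at a rate below one, the region extends strictly past the curved part, so an energy limitation can be better than transparent. The collision channel without relaying is a special case. Under (1), the inclusion stated in [2] is therefore reversed.

The reason is a correlation. Recent transmissions by a backlogged source leave packets at the relay, because they hand packets over and because they block the relay. With a finite battery, they are also evidence that the source is short of energy. The relay thus tends to transmit while the source is recharging. An unlimited battery gives no such evidence, since its stationary output is a Bernoulli process by the discrete-time form of Burke's theorem [5].

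Several ingredients are known. The time reversal we use is the one behind Burke's theorem [6]. Finite queues can have unusually regular outputs [7], and protocols designed with memory can outperform memoryless access [8]. Our stability criterion applies the induced-chain method of [9], which Ozawa [10] developed for two queues with a finite phase process. The new step is a two-sided bound on the collision probability that holds for all finite capacities at both nodes.

Section II describes the model and Section III states the results. Section IV analyzes fixed transmission probabilities, Section V proves the two theorems, and Section VI concludes.

## II. System Model

Time is slotted, and we write $\bar p=1-p$. The source $S$ and the relay $R$ each have an unlimited packet queue $Q_i$ and a battery $B_i$ of integer capacity $K_i\ge1$. In each slot, node $i$ receives an external packet with probability $\lambda_i$. It also draws an access variable $X_i\sim\mathrm{Bernoulli}(q_i)$ and a harvest $H_i\sim\mathrm{Bernoulli}(\delta_i)$. These variables and the link outcomes are independent of one another and across slots. The transmission indicator $\xi_i$ and the next battery level are

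$$\xi_i=X_i\,\mathbf 1\{Q_i>0,\ B_i>0\},\qquad B_i'=\min\{B_i-\xi_i+H_i,\ K_i\}.\tag{1}$$

Primes denote the next slot. A packet received in a slot can be sent from the next slot on.

Simultaneous transmissions both fail. A lone transmission is decoded over the three links with probabilities $p_{SD}$, $p_{SR}$ and $p_{RD}$, where $D$ is the destination. The relay takes over any source packet that it decodes and $D$ does not. Put

$$\sigma=\bar p_{SD}\,p_{SR},\qquad a=p_{SD}+\sigma,\qquad b=p_{RD}.$$

A lone source packet thus leaves $Q_S$ with probability $a$, and it moves to $Q_R$ with probability $\sigma$.

Throughout, $a,b>0$, $\;0<q_i\le1$, $\;0<\delta_S<1$ and $0<\delta_R\le1$. The case $\delta_R=1$ is a mains-powered relay. Its capacity is then irrelevant, and we take $K_R=1$.

We describe the traffic by the normalized loads

$$x=\lambda_S/a,\qquad y=(\lambda_R+\sigma x)/b.$$

These are the fractions of slots in which $S$ and $R$ need to transmit alone. A pair $(x,y)$ is *admissible* if $0<\lambda_S<1$, $\;0\le\lambda_R<1$ and $y>0$. The network is *stable* if $(Q_S,Q_R)$ converges to a proper limiting distribution from every initial state. Let $\mathcal L(K_S,K_R)$ be the set of admissible pairs that are stable for some $(q_S,q_R)$.

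For comparison, define in the nonnegative quadrant

$$\mathcal R(s,t)=\{y<t\bar s,\ \ \bar sx+sy<s\bar s\}\ \cup\ \{x<s\bar t,\ \ tx+\bar ty<t\bar t\},$$

$$\mathcal L_\infty=\bigcup_{0<s\le\delta_S,\ 0<t\le\delta_R}\mathcal R(s,t).\tag{2}$$

By [1, Proposition III.2 and Theorem III.1], the pairs that can be stabilized with unlimited batteries are those of $\mathcal L_\infty$, up to its boundary. This set lies below the curve $\sqrt x+\sqrt y=1$, which is the boundary when both nodes have mains power. If $\delta_S+\delta_R>1$, the boundary of $\mathcal L_\infty$ contains the arc

$$\Gamma=\{(s^2,\bar s^2):\ 1-\delta_R<s<\delta_S\}.$$

We use [1] only to interpret $\mathcal L_\infty$. The proofs work directly with (2).

## III. Main Results

Call a node *saturated* if it has an infinite supply of packets. Its battery then evolves autonomously. For $\delta_i<1$, its long-run transmission rate is

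$$u_i=q_i-q_i\Big[1+\frac{\delta_i}{q_i\bar\delta_i}\big(1+\rho_i+\dots+\rho_i^{K_i-1}\big)\Big]^{-1},\qquad \rho_i=\frac{\delta_i\bar q_i}{q_i\bar\delta_i}.\tag{3}$$

For $\delta_i=1$ the rate is $u_i=q_i$. When both nodes are saturated, the queues have mean drifts

$$\Delta_S=a(x-u_S\bar u_R),\qquad \Delta_R=b(y-u_R\bar u_S)-\sigma(x-u_S\bar u_R).\tag{4}$$

For $\{i,j\}=\{S,R\}$, let *system $i$* be the network in which only node $i$ is saturated. Its state is $(B_i,Q_j,B_j)$. The first proposition compares its collisions with those of independent transmitters.

**Proposition III.1.** *If $\Delta_j<0$, system $i$ has a unique stationary distribution. Under it, let $v$ be the probability that $j$ transmits, let $c$ be the probability of a collision, and put $\gamma_i=u_iv-c$. Then $v\le u_j$ and*

$$0\le\gamma_i\le K_i^{-2}.$$

*Moreover, $\gamma_i>0$ if and only if $q_i<1$ and $\delta_i<1$.*

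*Proof.* See Sections IV-B and IV-C.

The quantities $\gamma_i$ determine stability for fixed transmission probabilities, apart from cases of equality.

**Proposition III.2.** *Fix $(q_S,q_R)$ and an admissible pair $(x,y)$. Suppose that*

$$\Delta_R<0\quad\text{and}\quad \bar u_Sx+u_Sy<u_S\bar u_S+\gamma_S,\tag{C1}$$

*or that*

$$\Delta_S<0\quad\text{and}\quad u_Rx+\bar u_Ry<u_R\bar u_R+\gamma_R.\tag{C2}$$

*Then the network is stable at $(x,y)$ and at all admissible pairs sufficiently close to it. Conversely, if the network is stable, then either $\Delta_S=\Delta_R=0$, or one of (C1), (C2) holds with $\le$ in its second inequality.*

*Proof.* See Sections IV-D and IV-E.

Optimizing over the transmission probabilities gives the main result.

**Theorem III.1.** *Under the assumptions of Section II, the following hold for all finite $K_S$ and $K_R$.*

1. *Every admissible pair in $\mathcal L_\infty$ belongs to $\mathcal L(K_S,K_R)$.*
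2. *Every admissible point of $\Gamma$ has a neighborhood whose admissible pairs all belong to $\mathcal L(K_S,K_R)$.*
3. *Let $K=\min\{K_i:\delta_i<1\}$. If $(x,y)\in\mathcal L(K_S,K_R)$, then $\big((x-K^{-2})^+,(y-K^{-2})^+\big)$ lies in the topological closure of $\mathcal L_\infty$.*

*Proof.* See Section V-A.

In the basic relaying configuration, the gain can be computed for every capacity.

**Theorem III.2.** *Let $p_{SD}=0$, $p_{SR}=p_{RD}=1$, $\lambda_R=0$ and $\delta_R=1$. Write $K,\delta,q,u$ for $K_S,\delta_S,q_S,u_S$. The supremum of the stable rates $\lambda_S$ over all $(q_S,q_R)$ is*

$$\mu_K=\max_{0<q\le1}\big[u\bar u+(q-u)(\delta-u)\big].$$

*The sequence $\mu_1,\mu_2,\dots$ decreases strictly to the unlimited-battery value $\mu_\infty=m\bar m$, where $m=\min(\delta,1/2)$. Its first term is*

$$\mu_1=\frac{\delta}{\big(\delta+\sqrt{1-\delta+\delta^2}\big)^2}.$$

*For $\delta=1/2$ we have $\mu_K-\mu_\infty\ge1/(216K^2)$, so the order in Theorem III.1(3) is sharp.*

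*Proof.* See Section V-B.

*Remark 1:* The arc $\Gamma$ has admissible points exactly when $1-\delta_R<\min\{\delta_S,\ \sqrt b/(\sqrt b+\sqrt\sigma)\}$. In that case every choice of finite capacities supports some loads with $\sqrt x+\sqrt y>1$. Taking $p_{SD}=p_{RD}=1$ gives the two-node collision channel of [2], where the condition is $\delta_S+\delta_R>1$.

*Remark 2:* At $\delta=2/3$, Theorem III.2 gives $\mu_1\approx0.278$, whereas an unlimited battery and mains power both give $0.25$. Since $\mu_1\to1/4$ as $\delta\to1$, harvesting more energy can lower the optimized throughput.

*Remark 3:* The theorems assume the order of events in (1), but the gain is not peculiar to it. Suppose instead that a harvest is lost whenever the slot begins with a full battery. In the line of Theorem III.2, take $K=q_S=q_R=1$ and an initially empty relay. The source never transmits twice in a row, so there are no collisions. A backlogged source then delivers $\delta/(1+\delta)>\mu_\infty$ packets per slot.

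## IV. Analysis

We use the following form of Foster's criterion [9, Section 2.2]. Suppose a function of the state is bounded below and has bounded increments. Suppose that, from every state outside a finite set, its expected change over a bounded, state-dependent number of slots is at most a fixed negative constant. Then the set is reached in finite mean time from every state. If some state with a self-loop is also accessible from every state, the chain converges from every initial state to a unique stationary distribution. We call such a chain *ergodic*.

### A. The Battery of a Saturated Node

We drop the node index. The battery is a birth–death chain with a single closed class, which is aperiodic. For $q,\delta<1$, its stationary law satisfies

$$\pi_0\delta=\pi_1q\bar\delta,\qquad \pi_{k+1}=\rho\pi_k\quad(1\le k<K).\tag{5}$$

The transmission rate is $q(1-\pi_0)$, and it equals the rate at which harvested units are stored. Hence

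$$q-u=q\pi_0,\qquad \delta-u=\delta\bar q\pi_K.\tag{6}$$

This gives (3). If $q=1$, the battery eventually stays in $\{0,1\}$ and each unit is spent in the slot after its arrival. Then $u=\delta$, again in agreement with (3). By continuity, $u$ takes every value in $(0,\delta]$ as $q$ ranges over $(0,1]$.

For independent $X\sim\mathrm{Bernoulli}(q)$ and $H\sim\mathrm{Bernoulli}(\delta)$, define

$$\phi(k)=\min\{(k-X)^++H,\ K\},\qquad \eta(k)=H\,\mathbf 1\{(k-X)^+<K\}.$$

Starting from level $k$, these are the next level and the number of units stored. For each value of $(X,H)$, $\phi$ is nondecreasing in $k$ and $\eta$ is nonincreasing in $k$.

**Lemma IV.1.** *Let $q,\delta<1$ and $B\sim\pi$. Given $B'=k$, the pair $(B,\xi)$ has the law of $(\phi(k),\eta(k))$.*

*Proof.* We need
$$\pi_l\Pr(B'=k,\ \xi=e\mid B=l)=\pi_k\Pr(\phi(k)=l,\ \eta(k)=e).$$
A downward step has $(\xi,\eta)=(1,0)$, an upward step has $(\xi,\eta)=(0,1)$, and any other step has $\xi=\eta$. The identity is therefore immediate for $l=k$, and it is detailed balance for $l=k\pm1$. ∎

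### B. Systems with One Saturated Node

**Lemma IV.2.** *If $\Delta_j<0$, system $i$ is ergodic. If $\Delta_j\ge0$, then from every initial state the fractions of slots in which $S$ and $R$ transmit alone converge almost surely to $u_S\bar u_R$ and $u_R\bar u_S$.*

*Proof.* While $Q_j>0$, the pair $\beta=(B_S,B_R)$ moves as two independent saturated batteries. This product chain is finite with a single closed class, so its Poisson equation is solvable for every centered function. In particular, there is a function $h$ such that $V=Q_j+h(\beta)$ has one-step drift exactly $\Delta_j$ on $\{Q_j>0\}$.

Let $\Delta_j<0$. Then $u_i<1$, so node $i$ can remain silent for arbitrarily long. It does so by draining its battery and harvesting nothing if $\delta_i<1$, and by drawing $X_i=0$ otherwise. Meanwhile $j$ can empty its queue and fill its battery. The resulting state has a self-loop, so Foster's criterion applied to $V$ gives ergodicity.

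Let $\Delta_j\ge0$. We first note that arbitrarily large values of $Q_j$ are accessible from every state. If $\lambda_j>0$, let $i$ keep harvesting and transmitting while packets arrive at $j$. If $\lambda_j=0$, then $j=R$, and $\Delta_R\ge0$ forces $\sigma\bar u_R>0$. The relay can then stay silent and collect packets.

From a state with $Q_j>2\max|h|$, the hitting time $\tau$ of $\{Q_j=0\}$ has infinite mean. Otherwise optional stopping would give $\max|h|\ge \mathbb EV(\tau)\ge V(0)>\max|h|$. Hence none of the finitely many states with $Q_j=0$ is positive recurrent, and the fraction of time spent in them tends to zero almost surely.

Finally, apply the Poisson equation to the probability that a given node transmits alone. Over $n$ slots, the number of its lone transmissions differs from $n$ times the claimed rate by a martingale with bounded increments, plus a term of order $1+\#\{t<n:Q_j(t)=0\}$. Both are $o(n)$ almost surely. ∎

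In either case, let $x_i$ and $y_i$ be the long-run fractions of slots in which $S$ and $R$ transmit alone in system $i$. If $\Delta_j<0$, the definition of $\gamma_i$ gives

$$\Pr(i\text{ alone})=u_i\bar v+\gamma_i,\qquad \Pr(j\text{ alone})=v\bar u_i+\gamma_i.\tag{7}$$

The recurrent queue $Q_j$ then has zero growth rate. This flow balance reads

$$b(y_S-y)=\sigma(x_S-x)\ \text{ if }\Delta_R<0,\qquad x_R=x\ \text{ if }\Delta_S<0.\tag{8}$$

### C. The Collision Probability

We now complete the proof of Proposition III.1, so assume $\Delta_j<0$.

Run a saturated copy of the battery of $j$ from the same level, with the same $X_j$ and $H_j$. After transmission, the copy is never above the real battery, so it stores every unit that the real battery stores. Storage rates equal transmission rates, which gives $v\le u_j$.

In stationarity, $\xi_i=X_i$ if $\delta_i=1$, and $\xi_i$ is the harvest of the previous slot if $q_i=1$. In both cases $\xi_i$ is independent of $\xi_j$, so $\gamma_i=0$.

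From now on let $q_i,\delta_i<1$, and drop the index $i$. Put $w=\Pr(\xi_j=1\mid B=0)$. Then $c=q(v-\pi_0w)$, and (6) gives

$$\gamma=(q-u)(w-v).\tag{9}$$

*Step 1: monotonicity of node $j$.* Write its state as $z=(Q,Y)=(Q_j,B_j)$. Let $(b_j,\sigma_j)$ be $(b,\sigma)$ for $j=R$ and $(a,0)$ for $j=S$. If $e\in\{0,1\}$ indicates a transmission by $i$, then

$$Q'=Q-\xi_j(1-e)C+(1-\xi_j)eO+A,\qquad Y'=\min\{Y-\xi_j+H_j,\ K_j\},$$

where $C,O,A$ are Bernoulli with means $b_j,\sigma_j,\lambda_j$. Denote this transition kernel by $T_e$.

Write $z\preceq z^*$ if $Q\le Q^*$ and $Y\ge Y^*$. Take $z\preceq z^*$ and $e\le e^*$, and use the same random variables for both transitions. We claim that $Q'\le Q^{*\prime}$ and $Y-\xi_j\ge Y^*-\xi_j^*$.

- If $\xi_j=\xi_j^*$, both inequalities are immediate.
- If $\xi_j=1$ and $\xi_j^*=0$, then $Y^*=0<Y$. Also $Q'\le Q+A\le Q^{*\prime}$.
- If $\xi_j=0$ and $\xi_j^*=1$, the battery inequality is clear and $Q=0<Q^*$. Hence $Q'\le e+A\le Q^*-(1-e^*)+A\le Q^{*\prime}$.

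So if $F$ is bounded and increasing for $\preceq$, then $T_0F$ and $T_1F$ are increasing, and $T_1F\ge T_0F$.

Let $f(z)$ be the probability that $j$ stores a harvested unit in the slot, and let $g(z)=\mathbb E[Y'\mid z]$. Neither depends on $e$. By the claim, $f$ is increasing and $g$ is decreasing.

*Step 2: conditioning on the saturated battery.* Start with $B\sim\pi$ and $j$ in a fixed state. Let $\nu_k^n$ be the law of the state of $j$ at time $n$, given $B(n)=k$. Given $B(n)$, that state is independent of $(\xi(n),B(n+1))$. Lemma IV.1 therefore yields

$$\nu_k^{n+1}=\mathbb E\big[\nu^n_{\phi(k)}T_{\eta(k)}\big],\tag{10}$$

where the expectation is over $(X,H)$.

Suppose that $\nu^n_kF$ is nonincreasing in $k$ for every bounded increasing $F$, as holds for $n=0$. For $k<l$ and each $(X,H)$,

$$\nu^n_{\phi(k)}T_{\eta(k)}F\ \ge\ \nu^n_{\phi(k)}T_{\eta(l)}F\ \ge\ \nu^n_{\phi(l)}T_{\eta(l)}F,$$

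so the property passes to $n+1$. By ergodicity, the stationary conditional laws $\nu_k$ satisfy (10) and

$$\nu_0F\ge\nu_1F\ge\dots\ge\nu_KF\qquad\text{for bounded increasing }F.\tag{11}$$

*Step 3: the lower bound.* We cannot apply (11) directly to the probability that $j$ transmits, because a larger state has more packets but less energy. We use conservation of energy instead.

Let $\eta_j$ be the number of units stored by $j$, so that $\xi_j=\eta_j+Y-Y'$. Put $I=\mathbf 1\{B=0\}$. Stationarity gives $v=\sum_k\pi_k\nu_kf$ and $\mathbb E[YI]=\mathbb E[Y'I']$. Therefore

$$\pi_0w=\mathbb E[\xi_jI]=\pi_0\nu_0f+\mathbb E[Y'(I'-I)].$$

Given the current state, $Y'$ and $B'$ are independent. By (5), the last term equals

$$\pi_1q\bar\delta\,\nu_1g-\pi_0\delta\,\nu_0g=\pi_0\delta(\nu_1g-\nu_0g).$$

Consequently

$$w-v=\sum_k\pi_k(\nu_0f-\nu_kf)+\delta(\nu_1g-\nu_0g).\tag{12}$$

Every term is nonnegative by (11), so $\gamma\ge0$.

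*Step 4: strictness.* Compare (10) for $k=0$ and $k=K$. Each value of $(X,H)$ contributes a nonnegative amount to $\nu_0f-\nu_Kf$. Keeping only $(X,H)=(0,1)$, we get

$$\nu_0f-\nu_Kf\ \ge\ \bar q\delta\,(\nu_1T_1f-\nu_KT_0f)\ \ge\ \bar q\delta\;\nu_1(T_1f-T_0f).$$

Consider $z_1=(1,K_j)$. With positive probability, $j$ transmits, harvests, has $C=1$ and receives no external packet. Its next state is then $(1,K_j)$ if $e=1$, and $(0,K_j)$ if $e=0$. Since $f(1,K_j)=q_j\delta_j>0=f(0,K_j)$, the coupling of Step 1 gives $T_1f(z_1)>T_0f(z_1)$.

It remains to show $\nu_1(z_1)>0$. The state $(B,Q,Y)=(0,0,K_j)$ is recurrent, by the proof of Lemma IV.2. From it, $(1,1,K_j)$ is accessible in one slot if $\lambda_j>0$, and in two slots if $\sigma_j>0$. Admissibility ensures one of these. Thus $\nu_0f>\nu_Kf$, and $\gamma>0$ by (9) and (12).

*Step 5: the upper bound.* For bounded increasing $F$, equation (10) at $k=0$ and (11) give

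$$\nu_0F=\bar\delta\,\nu_0T_0F+\delta\,\nu_1T_1F\ \le\ \nu_0(\bar\delta T_0+\delta T_1)F.$$

Take $F=\min(Q,M)$, subtract $\nu_0F$, and let $M\to\infty$. The increments of $Q$ are bounded, so dominated convergence gives

$$0\le\lambda_j+\sigma_j\delta\bar w-b_j\bar\delta w.$$

By (7), flow balance at $j$ is

$$0=\lambda_j+\sigma_j(u\bar v+\gamma)-b_j(v\bar u+\gamma).$$

Subtract the two relations, substitute (9), and put $\kappa=q+\delta-u$. The result is

$$(b_j\bar\kappa+\sigma_j\kappa)(w-v)\le(\delta-u)(b_jv+\sigma_j\bar v).\tag{13}$$

By (6), $\kappa\ge q$ and $\bar\kappa=\bar q(1-\delta\pi_K)\ge\bar q\bar\delta$. By (5) and (6),

$$(q-u)(\delta-u)=q^2\bar q\bar\delta\,\pi_1\pi_K\le q^2\bar q\bar\delta\,K^{-2}.\tag{14}$$

The inequality holds because $\pi_1,\dots,\pi_K$ is a geometric progression, whose geometric mean $\sqrt{\pi_1\pi_K}$ is at most its arithmetic mean, hence at most $1/K$. Combining (9), (13) and (14),

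$$\gamma\le\frac{(q-u)(\delta-u)}{\min(\kappa,\bar\kappa)}\le K^{-2}.$$

This proves Proposition III.1. ∎

### D. Sufficient Conditions

In system $i$, arrivals minus departures at the saturated node grow almost surely at the rate

$$\Lambda_S=a(x-x_S)\quad\text{or}\quad \Lambda_R=b(y-y_R)-\sigma(x-x_R),$$

for $i=S$ and $i=R$ respectively. We first show that

$$\Lambda_i\le\Delta_i,\quad\text{with equality if }\Delta_j\ge0.\tag{15}$$

The equality is Lemma IV.2. If $\Delta_j<0$, then (7) and Proposition III.1 show that $i$ transmits alone at rate at least $u_i\bar u_j$. For $i=S$ this proves (15). For $i=R$ we use in addition that $x_R=x<u_S\bar u_R$.

Next, (7) and (8) give

$$(\bar u_S+u_S\sigma/b)(x_S-x)=u_S\bar u_S+\gamma_S-\bar u_Sx-u_Sy\qquad\text{if }\Delta_R<0,\tag{16}$$

$$\bar u_R(y_R-y)=u_R\bar u_R+\gamma_R-u_Rx-\bar u_Ry\qquad\text{if }\Delta_S<0.\tag{17}$$

The leading factors on the left are positive. Hence each of (C1) and (C2) implies $\Lambda_S<0$ and $\Lambda_R<0$.

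Assume (C1) or (C2). Choose $\alpha_S,\alpha_R>0$ with $\alpha_S\Delta_S+\alpha_R\Delta_R<0$, and let $W=\alpha_SQ_S+\alpha_RQ_R$. With both nodes saturated, the increments of $W$ have this negative long-run mean. In system $i$ the mean is the same if $\Delta_j\ge0$, and it is $\alpha_i\Lambda_i<0$ otherwise.

A queue loses at most one packet per slot, so a queue longer than $N$ behaves as saturated for $N$ slots. By bounded convergence we can make two successive choices.

1. Choose $N_0$ so that the $N_0$-slot drift of $W$ is at most $-1$ whenever $Q_S,Q_R>N_0$. Only the finitely many initial battery levels matter here.
2. Choose $N_1\ge N_0$ so that, for both values of $i$, the $N_1$-slot drift is at most $-1$ whenever $Q_j\le N_0$ and $Q_i>N_1$. Only finitely many initial states of system $i$ matter here.

These two cases cover all but finitely many states.

The state with empty queues and full batteries has a self-loop. It is accessible from every state by the following path, which has no external arrivals. The source transmits without harvesting until it lacks packets or energy, and the relay then empties its queue. Each remaining source packet is sent successfully after one harvest, and is forwarded if necessary. Finally both batteries fill. Foster's criterion now gives stability.

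The drifts used above are finitely many polynomials in $(\lambda_S,\lambda_R)$. They remain below $-1/2$ under small changes of these rates, which gives stability at nearby admissible pairs.

### E. Necessary Conditions

Suppose $\Lambda_i>0$. In system $i$, arrivals minus departures at $i$ tend to infinity and so have a finite infimum almost surely. The network coincides with system $i$ as long as $Q_i>0$. From a sufficiently large initial $Q_i$, that queue therefore never empties and tends to infinity with positive probability.

Stability thus requires $\Lambda_S\le0$ and $\Lambda_R\le0$. If $\Delta_R<0$, then (16) gives the weak form of (C1). If $\Delta_S<0$, then (17) gives the weak form of (C2). If both drifts are nonnegative, (15) forces both to vanish. This completes the proof of Proposition III.2. ∎

## V. Proofs of Theorems III.1 and III.2

### A. Proof of Theorem III.1

*Part 1.* Let $(x,y)\in\mathcal R(s,t)$ be admissible, with $s\le\delta_S$ and $t\le\delta_R$. By Section IV-A, we can choose the transmission probabilities so that $u_S=s$ and $u_R=t$.

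If the pair lies in the second set defining $\mathcal R(s,t)$, then (C2) holds because $\gamma_R\ge0$. Otherwise it lies in the first set. It then has $x\ge s\bar t$, since the second set contains the rectangle $\{x<s\bar t,\ y<t\bar s\}$. By (4), $\Delta_R<0$, and (C1) holds because $\gamma_S\ge0$.

*Part 2.* Let $(x,y)=(s^2,\bar s^2)\in\Gamma$ be admissible. Take $q_R=1$, so that $u_R=\delta_R>\bar s$. Choose $q_S$ with $u_S=s$. Since $s<\delta_S$, we have $q_S<1$.

Now $y<u_R\bar u_S$ and $x>u_S\bar u_R$, so $\Delta_R<0$. Proposition III.1 gives $\gamma_S>0$, and therefore

$$\bar sx+sy=s\bar s<s\bar s+\gamma_S.$$

This is (C1), and Proposition III.2 supplies the neighborhood.

*Part 3.* Let $(x,y)$ be stable, so that $\Lambda_S,\Lambda_R\le0$. By (8), $(x,y)\le(x_i,y_i)$ componentwise whenever $\Delta_j<0$. If neither drift is negative, both vanish and $(x,y)=(u_S\bar u_R,\ u_R\bar u_S)$. In all cases, (7) and Proposition III.1 give

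$$x\le s\bar t+\gamma,\qquad y\le t\bar s+\gamma\tag{18}$$

for some $s\in[0,\delta_S]$ and $t\in[0,\delta_R]$, where $\gamma$ is $\gamma_S$, $\gamma_R$ or $0$. Each of these is at most $K^{-2}$, since $\gamma_R=0$ when $\delta_R=1$. The topological closure of $\mathcal L_\infty$ contains $[0,s\bar t]\times[0,t\bar s]$, which proves the claim. ∎

### B. Proof of Theorem III.2

Here $a=b=\sigma=1$ and $x=y=\lambda_S$. Define

$$\mu(q)=u\bar u+(q-u)(\delta-u)=\delta\bar\delta+(\delta-u)(q+\delta-1).\tag{19}$$

This function is continuous on $(0,1]$ and tends to zero as $q\to0$, so it has a maximum $\mu_K$.

First, $\mu_K>m\bar m$. If $\delta>1/2$, choose $q$ with $u=1/2$ and use the first form of (19). If $\delta\le1/2$, choose $\bar\delta<q<1$ and use the second.

*Converse.* Suppose $\Delta_R<0$. Flow balance gives $x_S=y_S$, so $v=u$ by (7). For $q<1$, inequality (13) becomes $w-v\le\delta-u$, and hence

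$$\gamma_S\le(q-u)(\delta-u).\tag{20}$$

For $q=1$ both sides vanish. By (16), stability requires $\lambda_S\le u\bar u+\gamma_S\le\mu(q)$.

Suppose instead that $\Delta_R\ge0$. Because $\delta_R=1$, a stable pair then satisfies (18) with $\gamma=0$. Averaging the two inequalities with weights $\bar s$ and $s$ gives $\lambda_S\le s\bar s\le m\bar m<\mu_K$.

*Achievability.* Take $q_R=1$, so that $\Delta_R=-\bar u<0$. In the stationary regime of system $S$, the relay holds a packet exactly when the source transmitted in the previous slot. For $q<1$, Lemma IV.1 gives $w=\Pr(\eta(0)=1)=\delta$. Thus (20) is an equality, and (C1) gives stability for every $\lambda_S<\mu(q)$.

*Dependence on $K$.* Write $u^{(K)}(q)$ for the rate (3), and let $q^*$ maximize (19) for capacity $K+1$. Since $\mu(1)=\delta\bar\delta\le m\bar m$, we have $q^*<1$. By (3) and (6),

$$u^{(K)}(q^*)<u^{(K+1)}(q^*)<\delta=u^{(K)}(1).$$

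So some $q>q^*$ satisfies $u^{(K)}(q)=u^{(K+1)}(q^*)$. For fixed $u<\delta$, expression (19) is strictly increasing in $q$. Hence $\mu_K>\mu_{K+1}$. By (14), $\mu_K\le m\bar m+K^{-2}$, so $\mu_K\to m\bar m$.

*The unit battery.* For $K=1$ we have $u=q\delta/(\delta+q\bar\delta)$ and

$$\mu(q)=\frac{q\delta(1-q\delta)}{\delta+q\bar\delta}.$$

The derivative has the sign of $1-2\delta q-\bar\delta q^2$. Its unique zero in $(0,1)$ is $q=1/(\delta+\sqrt{1-\delta+\delta^2})$. There $1-q\delta=q(\delta+q\bar\delta)$, so $\mu_1=\delta q^2$, as claimed.

*Sharpness.* Let $\delta=1/2$ and $q=(K+1)/(2K+1)$, so that $\rho=K/(K+1)$. By (5), $\pi_1$ is the largest stationary probability, so $\pi_1\ge1/(2K)$. Also $\rho^{K-1}\ge1/3$ and $\bar q\ge1/3$. Equation (6) then gives $\delta-u\ge1/(36K)$. Since $q+\delta-1\ge1/(6K)$, the second form of (19) yields $\mu_K\ge1/4+1/(216K^2)$. ∎

## VI. Conclusions

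Under recursion (1), finite batteries do not reduce the optimized stable throughput region of the source–relay network, up to its boundary. When the source is energy-limited, they enlarge the region along the arc on which unlimited batteries only match mains power. The gain comes from a negative correlation between the transmissions of the two nodes, and its largest possible size is of order $K^{-2}$.

On the perfect two-hop line with a mains-powered relay, a one-unit battery is best. We do not know the best capacity for general link probabilities, and we have not decided the cases of equality in Proposition III.2. Networks with three or more transmitters need a different argument, because the unsaturated nodes then interfere with each other.
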